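\documentclass[a4paper,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algpseudocode,float}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\err}{err}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Pn}{\mathcal{P}_n}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Stabiliser states are PAC-learnable from single shots in time $2^{\tilde O(\sqrt n)}$, and all states in subexponential time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An experiment on a quantum system returns outcomes, from which expectation values can only be estimated. Rocchetto (2018) proved that stabiliser states are Probably Approximately Correct (PAC)-learnable in polynomial time under any distribution over Pauli measurements, provided that each measurement is labelled with its exact expectation value. We remove first the assumption on the labels and then the assumption on the state. If each measurement is performed only $k$ times, $n$-qubit stabiliser states can be properly learned to error $\eps$ in time $n^{O(1+\sqrt{n\log(1+2^{-k}/\eps)})}\poly(k,1/\eps)$. This is polynomial for $k=\lceil\log_2(n/\eps)\rceil$, which recovers Rocchetto's theorem, and it is $2^{O(\sqrt n\log n)}$ for single shots and constant error. At constant error the trade-off is nearly optimal under a hardness assumption on noisy linear equations over large fields. We then show that every $n$-qubit state can be learned, improperly and from single shots, in time $2^{O(n/\log n)}$. The time remains subexponential for measurement circuits with $o(n)$ non-Clifford gates.
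\end{abstract}

\section{Introduction}

A full description of an unknown $n$-qubit state takes exponentially many measurements to obtain. Aaronson~\cite{aaronson} showed that $O(n)$ suffice for a more modest task, modelled on \textit{Probably Approximately Correct} (PAC) learning: predicting most measurements drawn from a fixed but unknown distribution. His learner optimises over all density matrices, which takes time $2^{\Theta(n)}$, and he asked which states can be learned with less computation.

Rocchetto~\cite{rocchetto} gave a polynomial-time learner for stabiliser states under Pauli measurements. It reads from the expectation value of each training measurement whether the measured operator is a stabiliser, and it outputs the group generated by those that are. The method needs these values. An operator that is not a stabiliser, even up to sign, gives a uniformly random outcome, so it passes for a stabiliser with probability $2^{-k}$ when it is measured $k$ times. One false generator can spoil the hypothesis. The method also needs a stabiliser state. Gollakota and Liang~\cite{gl} showed that adding noise to the outcomes makes the problem as hard as Learning Parity with Noise (LPN). We know of no earlier $2^{o(n)}$-time learner under arbitrary distributions over Pauli measurements, either for general states or for noiseless stabiliser states with single outcomes.

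We give such learners for both cases. Our main result, Theorem~\ref{th:main}, extends Rocchetto's theorem to every number $k$ of shots per measurement. At constant error the running time is
\[
n^{O\left(1+\sqrt{n/2^k}\right)}\poly(k),
\]
and the output is still a stabiliser state. The proof rests on a rank inequality for low-degree polynomials over $\F_2$, which lets the learner discard false stabilisers without measuring them again. Theorem~\ref{th:hard} gives reductions from LPN. Under the assumptions stated after it, the exponent $\sqrt{n/2^k}$ is nearly optimal, and polynomial time requires $(1-o(1))\log_2 n$ shots.

Theorem~\ref{th:all} drops the stabiliser assumption and learns every state in time $2^{O(n/\log n)}$. A smaller order in this exponent, even for states prepared with one $T$ gate, would improve on the Blum--Kalai--Wasserman algorithm for LPN~\cite{bkw}. Both of our learners save time by using more data: the number of examples is polynomially related to the running time.

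Section~\ref{sec:model} defines the model and reviews earlier work. Section~\ref{sec:stab} recalls the stabiliser formalism and proves the rank inequality. The learner for stabiliser states is in Section~\ref{sec:main}, the reductions are in Section~\ref{sec:hard}, and general states are treated in Section~\ref{sec:all}. Section~\ref{sec:conc} lists open questions.

\section{Learning from measurement outcomes in the PAC model}
\label{sec:model}

A two-outcome measurement is an operator $0\preceq E\preceq I$, and it accepts a state $\rho$ with probability $\Tr(E\rho)$. Let $n\ge2$, let $\Pn=\{\pm1,\pm i\}\cdot\{I,X,Y,Z\}^{\otimes n}$ be the Pauli group, and let $\Pn^\pm$ be the set of its Hermitian elements. The Pauli measurement of $P\in\Pn^\pm$ is $E_P=(I+P)/2$, and we write its outcomes as $\pm1$.

Let $\D$ be an unknown distribution on $\Pn^\pm$. A \textit{$k$-shot example} is a tuple $(P,y_1,\dots,y_k)$, where $P\sim\D$ and the $y_j$ are the outcomes of measuring $P$ on $k$ separate copies of $\rho$.

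\begin{definition}
A set $\mathcal V$ of states is learnable from $k$ shots in time $T$, with parameters $\eps,\gamma,\delta$, if there is a classical randomised algorithm with the following property. For every $\rho\in\mathcal V$ and every $\D$, given independent $k$-shot examples, it outputs with probability at least $1-\delta$ a hypothesis $h$ such that
\begin{equation}\label{eq:pac}
\Pr_{P\sim\D}\bigl[\,|h(E_P)-\Tr(E_P\rho)|>\gamma\,\bigr]\le\eps .
\end{equation}
The number of examples, the training time and the time to evaluate $h$ are at most $T$. If $h$ is randomised, the probability in Eq.~\ref{eq:pac} includes its coins. The learner is proper if $h(E)=\Tr(E\sigma)$ for some $\sigma\in\mathcal V$.
\end{definition}

We treat sampling from an explicitly given distribution as exact, since the effect of rounding can be made negligible. The result that we extend is the following.

\begin{theorem}[Rocchetto~\cite{rocchetto}]\label{th:roc}
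Given examples $(P,\Tr(E_P\rho))$ with $P\sim\D$, stabiliser states are properly learnable under every $\D$ in time $\poly(n,1/\eps,1/\delta)$.
\end{theorem}

With $O(\log(n/\eps\delta))$ shots, the labels in Theorem~\ref{th:roc} can all be recovered by rounding. The difficulty lies below this number of shots, and it is computational, because Aaronson's sample bounds also cover single outcomes~\cite{aaronson}. Other work on the time complexity of the model includes Yoganathan's sufficient condition for efficient learning from expectation values~\cite{yoganathan} and Liang's hardness result for properly learning Clifford circuits~\cite{liang}.

The closest classical problem is that of learning a subspace with noise~\cite{dkl}. Chen, De and Vijayaraghavan~\cite{cdv} recover two nested subspaces of $\F_2^n$ from a mixture of their uniform distributions in time $n^{O(1/(1-\beta))}$, where the ratio $\beta$ of the dimensions is not too close to one. They amplify the gap in dimension by mapping each point to its low-degree monomials. In the opposite regime of small codimension, one can cancel errors by multiplying by a low-degree polynomial, as in the linearisation method of Arora and Ge~\cite{ag}. We use both ideas. Our contribution is Lemma~\ref{lem:gap}, which shows that one of the two applies to arbitrary sets of points, together with a learner that needs no assumption on $\D$.

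For general states we build on the block elimination of~\cite{bkw}. Kalai, Mansour and Verbin~\cite{kmv} combined it with boosting to learn parities agnostically under any distribution. Esfandiari and Hajiaghayi~\cite{eh} extend this to complex exponentials of linear forms, using tables of representatives and Feldman's form of boosting~\cite{feldman}. Our learner has the same architecture. Those works detect a scalar character of an abelian group, whereas we show that elimination in the Pauli group detects the operator norm of a Hamiltonian.

A learner that can choose its measurements is in a different position. It can identify stabiliser states~\cite{montanaro}, and states with logarithmically many non-Clifford gates~\cite{gikl}, in polynomial time. The method of~\cite{cdv} has recently been applied to noisy Bell samples in that setting~\cite{zab}. These algorithms do not apply when the measurements are drawn from $\D$.

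\section{Stabiliser formalism and low-degree closures}
\label{sec:stab}

A \textit{stabiliser group} is an abelian subgroup $\St\subseteq\Pn$ that does not contain $-I$. It lies in $\Pn^\pm$ and has at most $n$ independent generators. Its \textit{stabiliser state} is $\rho_\St=2^{-n}\sum_{g\in\St}g$, which is pure when $|\St|=2^n$. By orthogonality of the Pauli operators,
\begin{equation}\label{eq:three}
\Tr(P\rho_\St)=\begin{cases}\phantom{-}1&\text{if }P\in\St,\\-1&\text{if }-P\in\St,\\\phantom{-}0&\text{otherwise.}\end{cases}
\end{equation}
Given generators of $\St$, this value can be computed in polynomial time~\cite{aargot,rocchetto}.

Put $N=2n+1$. We identify $\Pn^\pm$ with $\F_2^N$ by letting $(s,a,b)\in\F_2\times\F_2^n\times\F_2^n$ stand for $(-1)^s\,i^{t}X^aZ^b$, where $t\in\{0,1\}$ is the parity of $a\cdot b$. The next fact is standard (compare~\cite{ddm}), and we prove it for this encoding.

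\begin{lemma}\label{lem:quad}
For every stabiliser group $\St$ there are a linear subspace $U\subseteq\F_2^N$ and a polynomial $Q$ of degree at most two such that $\St=\{x\in U:Q(x)=0\}$.
\end{lemma}

\begin{proof}
Take independent generators $(s_j,a_j,b_j)$, and let $t_j$ be the parity of $a_j\cdot b_j$. Since the only multiple of $I$ in $\St$ is $I$, the vectors $(a_j,b_j)$ are linearly independent. Let $V$ be their span and let $U=\F_2\times V$. The product of the generators with exponents $c_j\in\{0,1\}$ is
\[
(-1)^{\sum_jc_js_j+\sum_{j<l}c_jc_l\,b_j\cdot a_l}\;i^{u}\,X^aZ^b,
\]
where $(a,b)=\sum_jc_j(a_j,b_j)$ and $u$ is the integer $\sum_jc_jt_j$. The product is Hermitian, so $u\equiv a\cdot b\pmod 2$. As $i^u=i^{u\bmod2}(-1)^{\binom u2}$, its sign bit is
\[
s=\sum_jc_js_j+\sum_{j<l}c_jc_l\,(b_j\cdot a_l+t_jt_l).
\]
Each $c_j$ is a linear function of $(a,b)\in V$. Extend these functions linearly to $\F_2^{2n}$ and let $Q$ be the difference of the two sides.
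\end{proof}

For $x\in\F_2^N$, let $v_d(x)$ be the vector of the values at $x$ of all multilinear monomials of degree at most $d$, including the constant $1$. For $W\subseteq\F_2^N$ define the \textit{rank} and the \textit{closure} in degree $d$ by
\[
r_d(W)=\dim\operatorname{span}v_d(W),\qquad
\cl_d(W)=\{x:v_d(x)\in\operatorname{span}v_d(W)\}.
\]
These are the affine Hilbert function and the finite-degree Zariski closure of $W$~\cite{nw}. By duality, $r_d(W)$ is the dimension of the space of functions on $W$ given by polynomials of degree at most $d$. Likewise, $x\in\cl_d(W)$ exactly when every such polynomial that vanishes on $W$ also vanishes at $x$. For a polynomial $f$ of degree at most $j$ we have
\begin{equation}\label{eq:restrict}
x\in\cl_{d+j}(W)\ \text{ and }\ f(x)=1\quad\Longrightarrow\quad x\in\cl_d\bigl(W\cap\{f=1\}\bigr).
\end{equation}
Indeed, if $f'$ has degree at most $d$ and vanishes on $W\cap\{f=1\}$, then $ff'$ vanishes on $W$, and hence at $x$.

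The rank cannot grow quickly with the degree. The proof is the usual count of standard monomials.

\begin{lemma}\label{lem:growth}
For $1\le d\le N$ and every $W\subseteq\F_2^N$, we have $r_{d-1}(W)\ge\frac{d}{N+1}\,r_d(W)$.
\end{lemma}

\begin{proof}
Order the sets $J\subseteq\{1,\dots,N\}$ by size, breaking ties by $\sum_{j\in J}2^j$. Call $J$ standard if the monomial $x^J$, as a function on $W$, is not a linear combination of earlier monomials. If there are $f_i$ standard sets of size $i$, then $r_d(W)=f_0+\dots+f_d$.

If $J'$ precedes $J$ and $j\notin J$, then $J'\cup\{j\}$ precedes $J\cup\{j\}$. Multiplying a linear relation by $x_j$ therefore shows that a superset of a non-standard set is non-standard. So every subset of a standard set is standard. Counting inclusions between standard sets of sizes $d-1$ and $d$ gives $df_d\le(N-d+1)f_{d-1}$. Hence
\[
r_d(W)=r_{d-1}(W)+f_d\le\Bigl(1+\frac{N-d+1}{d}\Bigr)r_{d-1}(W)=\frac{N+1}{d}\,r_{d-1}(W).\qedhere
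\]
\end{proof}

We can now prove the rank inequality. It says that if low-degree polynomials cannot separate some stabilisers from a set of non-stabilisers, then those stabilisers have markedly smaller rank than that set.

\begin{lemma}\label{lem:gap}
Let $\St$ be a stabiliser group, let $W\subseteq\F_2^N$ be disjoint from $\St$, and let $d\ge1$. Every $G\subseteq\St\cap\cl_{2d+2}(W)$ satisfies
\[
r_d(G)\le e^{-d^2/(4n+4)}\,r_d(W).
\]
\end{lemma}

\begin{proof}
If $d\ge N$, then $\cl_{2d+2}(W)=W$ and $G$ is empty. So let $d<N$, and take $U$ and $Q$ from Lemma~\ref{lem:quad}. The set $W_0=W\cap\{Q=0\}$ is disjoint from $U$. By Eq.~\ref{eq:restrict} with $f=1+Q$, we have $G\subseteq\cl_{2d}(W_0)$. We construct sets $W_0\supseteq W_1\supseteq\dots\supseteq W_d$ such that, for $0\le j<d$,
\begin{equation}\label{eq:chain}
G\subseteq\cl_{2d-j-1}(W_{j+1}),\qquad r_d(W_{j+1})\le\Bigl(1-\frac{d}{2(N+1)}\Bigr)r_d(W_j).
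\end{equation}

Given $W_j$, pick $r_{d-1}(W_j)$ of its points with linearly independent vectors $v_{d-1}$. Each lies outside $U$, so a uniformly random linear form that vanishes on $U$ takes the value $1$ there with probability $1/2$. Some linear form $\ell$ that vanishes on $U$ therefore satisfies
\[
r_{d-1}\bigl(W_j\cap\{\ell=1\}\bigr)\ge\tfrac12\,r_{d-1}(W_j).
\]
Set $W_{j+1}=W_j\cap\{\ell=0\}$. Since $G\subseteq U$, Eq.~\ref{eq:restrict} with $f=1+\ell$ gives the first part of Eq.~\ref{eq:chain}.

Restriction maps the functions of degree at most $d$ on $W_j$ onto those on $W_{j+1}$. Its kernel contains every function $\ell f$ with $\deg f\le d-1$, and these form a space of dimension $r_{d-1}(W_j\cap\{\ell=1\})$. Hence
\[
r_d(W_{j+1})\le r_d(W_j)-\tfrac12\,r_{d-1}(W_j),
\]
and Lemma~\ref{lem:growth} gives the second part of Eq.~\ref{eq:chain}.

Finally, $G\subseteq\cl_d(W_d)$ and $2(N+1)=4n+4$, so
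\[
r_d(G)\le r_d(W_d)\le\Bigl(1-\frac d{4n+4}\Bigr)^d r_d(W)\le e^{-d^2/(4n+4)}\,r_d(W).\qedhere
\]
\end{proof}

\section{Learning stabiliser states from few shots}
\label{sec:main}

The learner now receives $k$-shot examples of an unknown stabiliser state, pure or mixed, under an unknown distribution.

\begin{theorem}[Stabiliser states are PAC-learnable from any number of shots]\label{th:main}
Let $k\ge1$ and $\eps,\delta\in(0,1)$. There is an algorithm that, for every stabiliser group $\St$ and every distribution $\D$ on $\Pn^\pm$, takes $k$-shot examples of $\rho_\St$ and runs in time
\[
n^{O\left(1+\sqrt{n\log(1+2^{-k}/\eps)}\right)}\poly(k,1/\eps,1/\delta).
\]
With probability at least $1-\delta$ it outputs generators of a subgroup $\St'\subseteq\St$ such that
\[
\Pr_{P\sim\D}\bigl[\Tr(E_P\rho_{\St'})\ne\Tr(E_P\rho_\St)\bigr]\le\eps .
\]
\end{theorem}

For $k=1$ the time is $2^{O(\sqrt{n\log(2/\eps)}\,\log n)}\poly(1/\eps,1/\delta)$. For $k=\lceil\log_2(n/\eps)\rceil$ it is polynomial. Expectation values can be used to simulate any number of shots, so Theorem~\ref{th:roc} is a special case.

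The learner works in two stages. The first builds a filter, which is a set $C\subseteq\F_2^N$ that contains most of the stabilisers that the learner will meet and almost none of the other operators. The second passes fresh examples through the filter and, as in~\cite{rocchetto}, outputs the group that they generate.

To each example we attach the signed operator $g=y_1P$. We call the example \textit{unanimous} if $y_1=\dots=y_k$, which always holds when $k=1$. Eq.~\ref{eq:three} gives three facts.
\begin{itemize}
\item[(a)] If $P$ or $-P$ lies in $\St$, then $g\in\St$ and the example is unanimous.
\item[(b)] For any other $P$ we have $g\notin\St$. Given such a $P$, the operators $g$ and $-g$ have the same distribution, and the example is unanimous with probability $2^{1-k}$.
\item[(c)] In both cases $-g\notin\St$.
\end{itemize}
The data thus provide a list $A$ of candidate stabilisers and a set $W$ of certain non-stabilisers.

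We turn these into a filter as follows. Let $B_1$ be a maximal sublist of $A$ whose vectors $v_d$ are linearly independent. Remove it from $A$, choose $B_2$ in the same way from what remains, and continue until nothing is left. This terminates because $v_d(x)$ is never zero. The \textit{cells} of $(A,W)$ are the sets
\begin{equation}\label{eq:cell}
C_j=F_j\setminus\cl_{2d+2}(W\cap F_j),\qquad\text{where }F_j=\cl_d(B_j).
\end{equation}
Let $M\le(N+1)^{2d+2}$ be the length of the vector $v_{2d+2}$. A cell is specified by two subspaces of spaces of dimension at most $M$. Gaussian elimination finds them and tests membership in the cell.

\begin{lemma}\label{lem:cover}
Suppose that $W\cap\St=\emptyset$. Then $(A,W)$ has at most $M$ distinct cells, and each is disjoint from $W$. At most $e^{-d^2/(4n+4)}|A|$ entries of $A$ lie in $\St$ and in no cell, where entries are counted with multiplicity.
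\end{lemma}

\begin{proof}
By maximality, the spans of $v_d(B_1),v_d(B_2),\dots$ form a decreasing chain of non-zero subspaces. At most $M$ of them are distinct, and each determines its cell. Disjointness from $W$ is immediate from Eq.~\ref{eq:cell}.

Let $G_j=(B_j\cap\St)\setminus C_j$. Since $B_j\subseteq F_j$, we have $G_j\subseteq\cl_{2d+2}(W\cap F_j)$. The vectors $v_d(G_j)$ are independent, so Lemma~\ref{lem:gap} gives
\[
|G_j|=r_d(G_j)\le e^{-d^2/(4n+4)}\,r_d(W\cap F_j)\le e^{-d^2/(4n+4)}\,|B_j|.
\]
Summing over $j$ proves the lemma.
\end{proof}

Algorithm~\ref{alg:stab} applies this construction repeatedly. Its parameters are
\begin{gather*}
\lambda=\frac{2^{3-k}}{\eps}+\frac1n,\qquad
d=\Bigl\lceil2\sqrt{(n+1)\ln(1+\lambda)}\Bigr\rceil,\qquad
R=\Bigl\lceil2n\ln\frac4\eps\Bigr\rceil,\\
m_2=\Bigl\lceil\frac4\eps\Bigl(n^2+\ln\frac3\delta\Bigr)\Bigr\rceil,\qquad
\tau=\frac{\delta}{3m_2},\qquad
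m_1=\Bigl\lceil\frac{RM^3+\ln(9/\delta)}{\tau^2}\Bigr\rceil .
\end{gather*}
They satisfy $e^{-d^2/(4n+4)}\le1/(1+\lambda)$, $(1+\lambda)^{-R}\le\eps/4$ and $\tau\le\eps/(12n)$.

\begin{algorithm}[H]
\caption{Learning a stabiliser state}\label{alg:stab}
\textbf{Input:} access to $k$-shot examples\\
\textbf{Output:} generators of a stabiliser group $\St'$
\begin{algorithmic}[1]
\State draw $m_1$ examples, with signed operators $g_1,\dots,g_{m_1}$
\State $W\gets\{-g_1,\dots,-g_{m_1}\}$ and $C\gets\emptyset$
\State $A\gets$ the list of those $g_i$ whose example is unanimous
\For{$r=1$ to $R$}
\State $C\gets$ the union of $C$ and the cells of $(A,W)$
\State delete from $A$ all entries that lie in $C$
\EndFor
\State draw $m_2$ fresh examples and keep those signed operators that lie in $C$
\State if they generate a stabiliser group, return its generators; otherwise return the group $\{I\}$
\end{algorithmic}
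\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{th:main}]
\textit{Uniform convergence.} Let $\mathcal C$ be the family of all unions of $RM$ sets of the form $\{x:v_d(x)\in L,\ v_{2d+2}(x)\notin L'\}$, where $L$ and $L'$ are linear subspaces. Taking $L=\{0\}$ gives the empty set, so the final filter belongs to $\mathcal C$ by (c) and Lemma~\ref{lem:cover}. The family does not depend on the data. There are at most $2^{M^2}$ choices for each subspace, so $|\mathcal C|\le2^{2RM^3}$.

Consider the following events for one example: the events $-g\in C'$ and $g\in\St\setminus C'$ for each $C'\in\mathcal C$, and the event that the example is unanimous with $g\notin\St$. By Hoeffding's inequality, all their frequencies among the first $m_1$ examples are within $\tau$ of their probabilities, except with probability $6|\mathcal C|e^{-2m_1\tau^2}\le\delta/3$. Assume that this holds. Below, $C$ is the final filter and $g$ comes from a fresh example.

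\textit{The filter rejects non-stabilisers.} The set $C$ is disjoint from $W$, so the event $-g\in C$ has frequency zero. By (a) and (b),
\begin{equation}\label{eq:sound}
\Pr[g\in C\setminus\St]=\Pr[P,-P\notin\St,\ g\in C]=\Pr[P,-P\notin\St,\ -g\in C]\le\tau .
\end{equation}

\textit{The filter accepts most stabilisers.} Let $\nu$ be the initial number of entries of $A$ outside $\St$. By (a) and (b), $\nu\le(2^{1-k}+\tau)m_1$. Let $t_r$ be the number of entries of $A$ in $\St$ after $r$ rounds. Lemma~\ref{lem:cover} gives $t_{r+1}\le(t_r+\nu)/(1+\lambda)$. Summing the geometric series,
\[
\frac{t_R}{m_1}\le(1+\lambda)^{-R}+\frac{2^{1-k}}\lambda+\frac\tau\lambda\le\frac\eps4+\frac\eps4+\frac\eps{12}.
\]
By (a), every $g_i\in\St$ was placed in $A$. So $t_R/m_1$ is the frequency of the event $g\in\St\setminus C$, and
\begin{equation}\label{eq:complete}
\Pr[g\in\St\setminus C]\le\frac{7\eps}{12}+\tau\le\frac{2\eps}3 .
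\end{equation}

\textit{The second stage.} By Eq.~\ref{eq:sound}, all the operators kept lie in $\St$, except with probability $m_2\tau=\delta/3$. In that case they generate a subgroup $\St'\subseteq\St$.

Call a subgroup $\St''\subseteq\St$ bad if $\Pr[g\in(\St\cap C)\setminus\St'']>\eps/4$. A fixed bad subgroup contains all the operators kept with probability at most $e^{-m_2\eps/4}\le e^{-n^2}\delta/3$. There are at most $2^{n^2}$ subgroups of $\St$, so $\St'$ is not bad, except with a further probability $\delta/3$. Together with Eq.~\ref{eq:complete}, this gives $\Pr[g\in\St\setminus\St']<\eps$. By Eq.~\ref{eq:three}, the states $\rho_\St$ and $\rho_{\St'}$ disagree on $P$ exactly when $P$ or $-P$ lies in $\St\setminus\St'$. By (a) and (b), this is the event $g\in\St\setminus\St'$. The total failure probability is at most $\delta$.

\textit{Running time.} The algorithm performs linear algebra on $m_1+m_2$ vectors of length at most $M$, so it takes time $\poly(M,k,1/\eps,1/\delta)$. Since $\ln(1+\lambda)\le8\ln(1+2^{-k}/\eps)+1/n$, we have $d=O\bigl(1+\sqrt{n\log(1+2^{-k}/\eps)}\bigr)$. The bound follows from $M=n^{O(d)}$.
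\end{proof}

\section{Hardness of learning from few shots}
\label{sec:hard}

In the problem $\mathrm{LPN}_q(\kappa,p)$ one has unlimited access to independent samples in $\F_q^{\kappa+1}$. In the \textit{null} case they are uniform. In the \textit{planted} case they have the form $(a,\,a\cdot s+e)$, where $s\in\F_q^\kappa$ is a fixed secret and $a$ is uniform. The error $e$ is independent of $a$; it is zero with probability $1-p$ and a uniform non-zero element otherwise. To solve the problem is to identify the case with probability at least $2/3$, whatever the secret. The usual LPN problem has $q=2$. The version over large fields is also used in cryptography~\cite{ips,lwyy}.

\begin{theorem}\label{th:hard}
Suppose that pure $n$-qubit stabiliser states are learnable, properly or not, from $k$ shots in time $T$, with $\eps=\delta=1/20$ and $\gamma=1/5$. Let $p=1/(2^k+1)$, and let $c,\kappa$ be positive integers with $c(\kappa+1)\le n$ and $2^c\ge20T$. Then both $\mathrm{LPN}_{2^c}(\kappa,p)$ and $\mathrm{LPN}_2(\kappa,\eta)$, where $\eta=1-(1-p)^{1/c}$, can be solved in time $T\poly(n,k)$.
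\end{theorem}

\begin{proof}
Let $q=2^c$ and identify $\F_q^{\kappa+1}$ with $\F_2^{c(\kappa+1)}$. Any remaining qubits are left in the state $|0\rangle$ and are not measured. For a secret $s$, let $V=\{(a,a\cdot s):a\in\F_q^\kappa\}$. This is an $\F_2$-linear subspace that contains a fraction $1/q$ of all points. Let $\rho$ be the uniform superposition over its binary dual $V^\perp$. It is a pure stabiliser state, and $\Tr(Z^x\rho)$ is $1$ for $x\in V$ and $0$ otherwise. Let $\D$ output $Z^x$, where $x$ is uniform in $V$ with probability $1/2$ and uniform outside $V$ otherwise.

The $k$ outcomes are all $+1$ with probability $(1+2^{-k})/2$. Given this event, $x$ is uniform outside $V$ with probability $2^{-k}/(1+2^{-k})=p$, and uniform in $V$ otherwise. So $x$ is exactly a planted sample. The other outcome patterns are equally likely, and given any of them $x$ is uniform outside $V$.

We simulate an example by first drawing the outcome pattern. If it is all $+1$, we take $x$ from the LPN source. Otherwise we draw $x$ uniformly from the whole space. In the planted case this is within total variation distance $1/q$ of a true example. The learner then returns a hypothesis $h$ that satisfies Eq.~\ref{eq:pac} with probability at least $1-\delta-T/q\ge0.9$. In both cases we stop the learner, and each evaluation of $h$, after $T$ steps, with a default output if needed.

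Say that $x$ passes if $h(E_{Z^x})>3/4$. If Eq.~\ref{eq:pac} holds, a uniform point of $V$ passes with probability at least $0.9$, and a uniform point outside $V$ with probability at most $0.1$. A fresh planted sample then passes with probability at least $0.9(1-p)\ge0.6$, and a uniform point with probability at most $0.1+1/q\le0.15$. In the null case, fresh samples and uniform points pass with the same probability. A constant number of trials estimates both probabilities within $0.05$, with confidence $0.9$. We answer ``planted'' if the estimates differ by more than $0.2$, and we are correct with probability at least $0.8$.

For the binary problem, fix a basis $\omega_1,\dots,\omega_c$ of $\F_q$ over $\F_2$. From $c$ binary samples $(a_j,b_j)$ and a uniform $r\in\F_q\setminus\{0\}$, form $r\sum_j\omega_j(a_j,b_j)$. Null samples give a null sample. Planted samples give $(a,\,a\cdot s+e)$, where $e=r\sum_j\omega_je_j$ and $a$ is uniform and independent of $e$. The error is zero with probability $(1-\eta)^c=1-p$, and is otherwise a uniform non-zero element. The first part of the proof now applies.
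\end{proof}

Fix $\zeta\in(0,1)$ and let $k\le(1-\zeta)\log_2n$. The theorem has two conditional consequences.

First, suppose that $T$ is polynomial in $n$. Take $c=\Theta(\log n)$ and $\kappa=\lfloor n/c\rfloor-1$. Then $\eta\ge p/c\ge\kappa^{-1+\zeta/2}$ for large $n$, and binary LPN at this noise rate can be solved in polynomial time. If no such algorithm exists for any $\zeta>0$, then polynomial-time learning needs $(1-o(1))\log_2n$ shots. This matches Theorem~\ref{th:main}.

Second, take $c=\lceil\sqrt{pn}\rceil$ and $\kappa=\lfloor n/c\rfloor-1$, so that $p\kappa=(1-o(1))c$. The standard attack over large fields guesses $\kappa$ error-free equations and costs $2^{\Theta(p\kappa)}$; see~\cite{prange,kl}. Assume that $\mathrm{LPN}_{2^c}(\kappa,p)$ requires time $2^{(p\kappa)^{1-o(1)}}$ for these parameters, with no limit on the number of samples. Either $T>2^c/20$, or Theorem~\ref{th:hard} applies. In both cases
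\[
T\ge2^{(n/2^k)^{1/2-o(1)}},
\]
while Theorem~\ref{th:main} achieves $2^{(n/2^k)^{1/2+o(1)}}$.

\section{Learning general states}
\label{sec:all}

We now make no assumption on the state, and we also enlarge the class of measurements.

\begin{definition}
Let $B\ge1$. A two-outcome measurement $E$ is $B$-samplable if, from its description, one can draw in time $\poly(n)$ a random $g\in\Pn^\pm$ with $E=B\,\Ex[g]$.
\end{definition}

A Pauli measurement is $1$-samplable, as it is the average of $I$ and $P$. So is the projector onto a stabiliser code, which is the average of its group.

More generally, consider a measurement that appends ancillas in the state $|0\rangle$, applies a polynomial-size circuit of Clifford gates and at most $t$ other single-qubit gates, and accepts if some chosen qubits show a prescribed string. It is $2^t$-samplable by Pauli propagation~\cite{rall}. Draw a Pauli operator for the final projector and conjugate it backwards through the circuit. A non-Clifford gate turns it into a real combination of Pauli operators, whose coefficients have absolute sum at most $\sqrt3<2$. Keep each term, with its sign, with probability half the modulus of its coefficient, and otherwise replace the operator by zero. Taking the expectation on the ancillas leaves a signed Pauli operator or zero. Finally, replace zero by a uniformly random element of $\{I,-I\}$. Circuits with fewer than $t$ such gates can be padded with identity gates.

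\begin{theorem}[All states are PAC-learnable in subexponential time]\label{th:all}
Let $B\ge1$ and $\alpha,\delta\in(0,1)$, and suppose that $\Lambda=\lceil\log_2(16B/\alpha)\rceil$ is at most $n/4$. Let examples $(E,y)$ be drawn from any distribution in which $E$ is $B$-samplable and $y\in[0,1]$ has $\poly(n)$ bits. There is a classical algorithm that runs in time
\[
2^{O(n/\log(n/\Lambda))}\poly(\log(2/\delta))
\]
and outputs a randomised hypothesis $h$, which can be evaluated in the same time. With probability at least $1-\delta$,
\[
\Ex\bigl[(h(E)-y)^2\bigr]\le\min_\sigma\Ex\bigl[(\Tr(E\sigma)-y)^2\bigr]+\alpha ,
\]
where the minimum is over all $n$-qubit states.
\end{theorem}

Suppose that $\Ex[y\mid E]=\Tr(E\rho)$ for some state $\rho$, as is the case when $y\in\{0,1\}$ is a single outcome. The conclusion then reads $\Ex[(h(E)-\Tr(E\rho))^2]\le\alpha$, and taking $\alpha=\eps\gamma^2$ gives the PAC guarantee by Markov's inequality. For measurement circuits with $t$ non-Clifford gates, the time is $2^{o(n)}$ when $t+\log(1/\eps\gamma)=o(n)$. It is $2^{O(n/\log n)}$ when this quantity is at most $n^{1-\Omega(1)}$.

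A parity learner applied to the encoding of Section~\ref{sec:stab} would not suffice. For the graph state of a perfect matching, the sign in Lemma~\ref{lem:quad} is the inner-product function, whose correlation with every parity is exponentially small. We therefore eliminate inside the Pauli group. We first obtain a weak predictor in this way and then boost it.

Split the qubits into $a$ blocks of size at most $b=\lceil n/a\rceil$. The \textit{$j$th key} of $g\in\Pn$ is its string of letters from $\{I,X,Y,Z\}$ on block $j$, ignoring the phase. A \textit{table} $K$ assigns, to each block $j$ and each possible key $c$ on it, an element $K_j[c]\in\Pn$ whose $j$th key is $c$ and whose earlier keys are trivial. Given $g\in\Pn$, for $j=1,\dots,a$ replace $g$ by $K_j[c]^\dagger g$, where $c$ is its current $j$th key. After step $j$ the first $j$ keys are trivial. The result is therefore $\chi_K(g)I$ for a scalar $\chi_K(g)\in\{\pm1,\pm i\}$. Since keys ignore the phase, $\chi_K(-g)=-\chi_K(g)$.

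\begin{lemma}\label{lem:sieve}
Let $H=\sum_{u=1}^Jw_ug_u$, where $g_u\in\Pn$ and the $w_u$ are rational with $\sum_u|w_u|\le1$. In time polynomial in $4^b$ and the input length, one can draw a table $K$ such that
\[
\Ex\Bigl|\sum_uw_u\chi_K(g_u)\Bigr|\ge\|H\|^{2^a},
\]
where $\|\cdot\|$ is the operator norm.
\end{lemma}

\begin{proof}
By absorbing signs into the $g_u$ and dropping zero terms, we may assume that all $w_u>0$. We choose $K_1,\dots,K_a$ in turn, and after each choice we apply the corresponding step to every $g_u$. Let $H_j$ be the weighted sum of the operators after step $j$, with $H_0=H$.

Before step $j$, group the indices $u$ by the current $j$th key of $g_u$. For a non-empty group with key $c$, let $p_c$ be its total weight and let $G_c$ be the sum of $w_ug_u$ over the group. Choose $K_j[c]$ to be the member $g_u$ with probability $w_u/p_c$. For an empty group, let $K_j[c]$ be $c$ on block $j$ and the identity elsewhere.

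We have $H_{j-1}=\sum_cG_c$ and $H_j=\sum_cK_j[c]^\dagger G_c$, where the sums run over non-empty groups. Conditional on the earlier steps, $\Ex[H_j]=\sum_cG_c^\dagger G_c/p_c$. For every unit vector $\psi$, the Cauchy--Schwarz inequality and $\sum_cp_c\le1$ give
\[
\langle\psi|\,\Ex[H_j]\,|\psi\rangle=\sum_c\frac{\|G_c\psi\|^2}{p_c}\ge\Bigl(\sum_c\|G_c\psi\|\Bigr)^2\ge\|H_{j-1}\psi\|^2 .
\]
This does not require $H_{j-1}$ to be Hermitian. By convexity of the norm, the conditional expectation of $\|H_j\|$ is at least $\|H_{j-1}\|^2$. Averaging over the earlier steps gives $\Ex\|H_j\|\ge(\Ex\|H_{j-1}\|)^2$. The lemma follows, since $H_a$ is the identity times the sum in the statement.
\end{proof}

The learner uses the parameters
\[
a=\bigl\lfloor\tfrac12\log_2(n/\Lambda)\bigr\rfloor\ge1,\qquad\theta=\tfrac14\,2^{-2^a\Lambda},\qquad L=\lceil4B^2/\alpha\rceil ,
\]
and a sample size $m$ fixed in the proof. Both in training and in prediction, it replaces a measurement by a list $z=(g_1,\dots,g_L)$ of independent draws from its sampler. This is the only randomness in the hypothesis. For a table $K$ and $\omega\in\{\pm1,\pm i\}$, define the weak predictor
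\[
\phi_{K,\omega}(z)=\frac1L\sum_{l=1}^L\operatorname{Re}\bigl(\omega\,\chi_K(g_l)\bigr)\in[-1,1].
\]
Algorithm~\ref{alg:all} combines these with the clipped update of~\cite{feldman}.

\begin{algorithm}[H]
\caption{Learning a general state}\label{alg:all}
\textbf{Input:} examples $(z_i,y_i)$ for $i=1,\dots,m$, where $z_i=(g_{i1},\dots,g_{iL})$\\
\textbf{Output:} a function $h$ from lists to $[0,1]$, stored as its sequence of updates
\begin{algorithmic}[1]
\State $h\gets0$
\Loop
\State $r_i\gets y_i-h(z_i)$ for all $i$, and $H\gets\frac1{mL}\sum_{i,l}r_ig_{il}$, stored as a list of terms
\State draw $\lceil\theta^{-1}\ln(4/(\delta\theta^2))\rceil$ independent tables for $H$ using Lemma~\ref{lem:sieve}
\State among $-h$ and the $\phi_{K,\omega}$ for these tables, look for $\phi$ with $\frac1m\sum_ir_i\phi(z_i)\ge\theta$
\State if there is none, return $h$; otherwise $h\gets\min\{1,\max\{0,h+\theta\phi\}\}$
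\EndLoop
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{th:all}]
For a function $f$ of lists, write $\err(f)=\Ex[(f(z)-y)^2]$, and write $\widehat\err(f)$ for the corresponding average over the sample. Let $\sigma$ attain the minimum in the theorem, call that minimum $\mathrm{opt}$, and put
\[
f_\sigma(z)=\frac BL\sum_l\Tr(g_l\sigma).
\]
Given $(E,y)$, this has mean $\Tr(E\sigma)$ and variance at most $B^2/L$. Hence $\err(f_\sigma)\le\mathrm{opt}+\alpha/4$.

\textit{Termination.} Since $|\phi|\le1$, adding $\theta\phi$ lowers $\widehat\err(h)$ by at least $2\theta^2-\theta^2=\theta^2$. Clipping cannot raise it, because $y_i\in[0,1]$. As $\widehat\err(0)\le1$, there are at most $\theta^{-2}$ updates.

\textit{Error on the sample.} Consider a round in which $\widehat\err(h)>\widehat\err(f_\sigma)+\alpha/4$. The inequality $(y-h)^2-(y-f)^2\le2(y-h)(f-h)$ gives
\[
\frac1m\sum_ir_i\bigl(f_\sigma(z_i)-h(z_i)\bigr)>\frac\alpha8 .
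\]
If $-\frac1m\sum_ir_ih(z_i)\ge\alpha/16$, then $\phi=-h$ qualifies, since $\theta\le\alpha/16$. Otherwise
\[
B\Tr(H\sigma)=\frac1m\sum_ir_if_\sigma(z_i)>\frac\alpha{16},
\]
so $\|H\|\ge2^{-\Lambda}$. By Lemma~\ref{lem:sieve}, the random number $\xi=\frac1{mL}\sum_{i,l}r_i\chi_K(g_{il})$ has $\Ex|\xi|\ge4\theta$. As $|\xi|\le1$, we have $|\xi|\ge2\theta$ with probability at least $2\theta$. In that event some $\omega$ satisfies
\[
\frac1m\sum_ir_i\phi_{K,\omega}(z_i)=\operatorname{Re}(\omega\xi)\ge\frac{|\xi|}{\sqrt2}\ge\theta .
\]
So the algorithm stops in such a round with probability at most $\delta\theta^2/4$. There are at most $2\theta^{-2}$ rounds. With probability at least $1-\delta/2$, the output therefore has $\widehat\err(h)\le\widehat\err(f_\sigma)+\alpha/4$.

\textit{Generalisation.} A table is described by $O(an4^b)$ bits. The output thus belongs to a family, fixed in advance, of $2^{O(\theta^{-2}an4^b)}$ functions with values in $[0,1]$. The function $f_\sigma$ is also fixed in advance, and $|f_\sigma|\le B$. By Hoeffding's inequality there is
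\[
m=O\bigl(\alpha^{-2}\bigl(\theta^{-2}an4^b+B^4\log(2/\delta)\bigr)\bigr)
\]
such that, with probability at least $1-\delta/2$, we have $|\err-\widehat\err|\le\alpha/4$ on the whole family and on $f_\sigma$. Combining the bounds gives $\err(h)\le\err(f_\sigma)+3\alpha/4\le\mathrm{opt}+\alpha$.

\textit{Running time.} Since $B/\alpha\le1/\theta$, the number of operations and the length of every number used are polynomial in $n$, $4^b$, $1/\theta$ and $\log(2/\delta)$. Both $b=\lceil n/a\rceil$ and $\log_2(1/\theta)\le\sqrt{n\Lambda}+2$ are $O(n/\log(n/\Lambda))$.
\end{proof}

The exponent $n/\log n$ cannot be improved without progress on LPN. To see this we adapt the parity embedding of~\cite{gl}, creating the noise with one $T$ gate as in~\cite{hinsche}. Apply a Hadamard gate, a $T$ gate and another Hadamard gate to $|0\rangle$, and append $|s\rangle$ for $s\in\F_2^{n-1}$. Measuring $Z\otimes Z^x$ gives $(-1)^{x\cdot s}$, flipped with probability $\sin^2(\pi/8)$. For uniform $x$, single-shot examples are thus binary LPN samples. A hypothesis with $\eps=1/20$ and $\gamma=1/5$ predicts $x\cdot s$ with probability at least $0.95$. Comparing its predictions at a uniform $x$ and at $x$ with bit $j$ flipped gives $s_j$ with probability at least $0.9$, and majority votes recover $s$. A learner with running time $2^{o(n/\log n)}$ would therefore be asymptotically faster than the algorithm of~\cite{bkw}.

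\section{Conclusion}
\label{sec:conc}

Rocchetto's theorem is one end of a trade-off between shots and computation. At the other end, a single outcome per measurement suffices to learn a stabiliser state in time $2^{\tilde O(\sqrt n)}$, under any distribution over Pauli measurements. One $T$ gate makes single-shot learning as hard as constant-noise LPN in dimension $n-1$, and every quantum state can be learned within the $2^{O(n/\log n)}$ bound known for that problem.

Several questions remain. Our nearly matching lower bound uses large fields; does it also follow from an assumption on binary LPN? How much of either speed-up survives with only polynomially many examples? Can the hypothesis in Theorem~\ref{th:all} be made a quantum state whose expectation values are computable in the same time?

\end{document}
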